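# Subquadratic memory cost of the generalized shrinkage conjugate gradient method on convex problems, with a sharp exponent for the max rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized shrinkage conjugate gradient method (GSCG) of Esmaeili, Shabani and Kimiaei minimizes $f+\mu\|\cdot\|_1$ with a nonmonotone Armijo search that remembers $N$ function values. Its known iteration bounds are proportional to $N$. We assume that $f$ is convex with a Lipschitz gradient and that a minimizer exists. We prove that $\mathcal O(D^2/\varepsilon+N^{1+p}\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$, where $D$ bounds the distance of the iterates to the solution set. Under quadratic growth with condition number $\kappa\ge1$, the bound is $\mathcal O((\kappa+N\min\{N,\kappa\}^p)\log(1/\varepsilon))$. The hidden factors depend on the Lipschitz constant and on the parameters of the method, but not on $N$ or the dimension.

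The exponent $p<1$ is explicit. For the max rule with Armijo constant $\sigma$, it is $1/(1+4\sigma)$ if $\mu=0$. It is $1/(1+2\sigma\underline\alpha)$ if $\mu>0$ and the accepted step-sizes are at least $\underline\alpha$. For this rule, and for weighted rules close to it, high-dimensional examples show that no smaller exponent is valid for all Lipschitz constants and step-size parameters. We also show that the conjugate gradient branch of GSCG is never executed.

**Keywords** $\ell_1$-Minimization · Shrinkage operator · Nonmonotone line search · Moreau envelope · Worst-case complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\mu\|x\|_1, \tag{1}$$

in which $f$ is convex and differentiable and $\mu\ge0$. Its best-known instance in sparse recovery is

$$\min_{x\in\mathbb R^n}\ \tfrac12\|\mathsf Ax-\mathsf b\|^2+\mu\|x\|_1. \tag{2}$$

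Esmaeili, Shabani and Kimiaei [9] proposed GSCG for (1). The method compares each trial value with a reference built from the last $N$ function values. Theorem 2 of [9] bounds the error by $c/k$, where the proof gives $c$ proportional to $N$. Theorem 3 of [9] gives a linear rate with factor $\chi^{1/N}$. The corresponding iteration bounds have the orders

$$ND^2/\varepsilon\qquad\text{and}\qquad N\kappa\log(1/\varepsilon),$$

where $D$ is the diameter of the initial level set and $\kappa$ is a condition number. In effect, only one step in each block of $N$ is credited with progress.

**Contribution** We assume that $\nabla f$ is Lipschitz and that (1) has a solution. For fixed Lipschitz constant and fixed parameters other than $N$, Theorems 2 and 3 replace the two orders above by

$$\frac{D^2}{\varepsilon}+N^{1+p}\log\frac1\varepsilon\qquad\text{and}\qquad\Big(\kappa+N\min\{N,1+\kappa\}^p\Big)\log\frac1\varepsilon .$$

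The second bound assumes quadratic growth. The exponent $p<1$ is given in (11). Thus $N$ disappears from the coefficient of $D^2/\varepsilon$, and a memory of up to order $\kappa^{1/(1+p)}$ does not change the order of the linear rate.

Theorem 4 constructs runs of GSCG showing that $p$ is optimal, among exponents that do not depend on the Lipschitz constant or on the parameters of the shrinkage step-size. This holds for the max rule and for weights close to it, in the range stated in Corollary 1. For smaller weights our upper and lower exponents differ.

**Organization** Section 2 discusses earlier work. Section 3 collects facts on ISTA, and Sect. 4 describes and simplifies GSCG. The upper bounds are proved in Sect. 5 and the lower bounds in Sect. 6. Section 7 concludes.

**Preliminaries** Apart from elementary convex analysis, the proofs use one external result.

**Proposition 1** (Taylor, Hendrickx and Glineur [19, Corollary 1]) *Let $L_0>0$, and let finitely many triples $(x_i,g_i,G_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy*

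$$G_i\ge G_j+\langle g_j,x_i-x_j\rangle+\frac1{2L_0}\|g_i-g_j\|^2\qquad\text{for all }i,j.$$

*Then there is a convex function $G$ on $\mathbb R^n$ with $L_0$-Lipschitz gradient such that $G(x_i)=G_i$ and $\nabla G(x_i)=g_i$ for all $i$.*

**Notation** The norm $\|\cdot\|$ is Euclidean. We write $F_k:=F(x_k)$, $\nabla f_k:=\nabla f(x_k)$ and $s_k:=x_{k+1}-x_k$. The solution set is $X^*$ and the optimal value is $F^*$. The vector of ones is $\mathbf 1$, and $\mathbf 1_I$ is the indicator vector of a set $I$ of coordinates.

## 2 Related algorithms

ISTA with a monotone search has the rate $\mathcal O(1/k)$ [3]. Convergence of its iterates and the rate $o(1/k)$ are also known [4]. FISTA [3] attains $\mathcal O(1/k^2)$ by changing the iteration. Our question is how much the nonmonotone search can cost when the iteration is left unchanged. The closest results are the following.

(i) The max rule is due to Grippo, Lampariello and Lucidi [11]. Raydan [18] combined it with the Barzilai–Borwein (BB) step-size [2], and Dai [7] proved $R$-linear convergence for smooth uniformly convex functions. The weighted rule used in GSCG comes from [1].

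(ii) Hager, Phan and Zhang [12] proved sublinear and $R$-linear rates for SpaRSA [20], and Huang and Liu [14] did so for a BB-type method. The analysis in [9] follows these papers. All three extract one decrease per block of iterations.

(iii) Cartis, Sampaio and Toint [6] and Grapiglia and Sachs [10] bound the work needed by nonmonotone searches to reach approximate stationarity on smooth problems.

(iv) Recent papers weaken the smoothness assumption [15], or prove convergence and rates under Kurdyka–Łojasiewicz or subregularity conditions [16,17]. Their rates are local.

We know of no earlier publication that determines the exponent with which $N$ enters the global complexity on convex problems.

Two of our tools have precedents. The Moreau envelope, with a fixed parameter, serves as a Lyapunov function in Davis and Drusvyatskiy [8]. We shrink the parameter along the run. This amounts to moving a comparison point towards the iterates, as in the last-iterate analysis of Zamani and Glineur [21]. Our examples raise the objective by activating new coordinates, an idea that also appears in the lower bound of Harvey et al. [13] for subgradient methods.

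## 3 Review of ISTA

Let $\mathcal S_\lambda(x):=\operatorname{sgn}(x)\odot\max\{|x|-\lambda,0\}$. For $\tau_k>0$, the shrinkage direction and its predicted change are

$$d_k^s:=\mathcal S_{\mu\tau_k}(x_k-\tau_k\nabla f_k)-x_k,\qquad \Delta_k:=\langle\nabla f_k,d_k^s\rangle+\mu\big(\|x_k+d_k^s\|_1-\|x_k\|_1\big).$$

The direction is characterized by the property that $v_k:=-d_k^s/\tau_k-\nabla f_k$ is a subgradient of $\mu\|\cdot\|_1$ at $x_k+d_k^s$. This means

$$\|v_k\|_\infty\le\mu,\qquad\langle v_k,x_k+d_k^s\rangle=\mu\|x_k+d_k^s\|_1. \tag{3}$$

Put $\pi_k:=\mu\|x_k\|_1-\langle v_k,x_k\rangle$. Then $\pi_k\ge0$, and $\pi_k=0$ when $\mu=0$. The following estimates are standard, except that we keep track of $\pi_k$.

**Lemma 1** *Suppose that $\nabla f$ is $L$-Lipschitz. Then*

*(a) $\Delta_k=-\|d_k^s\|^2/\tau_k-\pi_k$;*

*(b) $F_k-F(u)\le\langle d_k^s,u-x_k\rangle/\tau_k+\pi_k$ for all $u$;*

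*(c) $F(x_k+\alpha d_k^s)\le F_k+\alpha\Delta_k+\frac L2\alpha^2\|d_k^s\|^2$ for $\alpha\in[0,1]$.*

*Proof* By (3), $\Delta_k=\langle\nabla f_k+v_k,d_k^s\rangle-\pi_k$, which is (a). Convexity of $f$ and $\|v_k\|_\infty\le\mu$ give

$$F(u)\ge f(x_k)+\langle\nabla f_k,u-x_k\rangle+\langle v_k,u\rangle=F_k-\pi_k+\langle\nabla f_k+v_k,u-x_k\rangle,$$

which is (b). Part (c) follows from the descent lemma for $f$ and the convexity of $\|\cdot\|_1$. □

## 4 The method

### 4.1 Search direction

Given safeguards $0<\tau_{\min}\le\tau_{\max}$, let $\tau_k^{\rm sbb}$ be the projection onto $[\tau_{\min},\tau_{\max}]$ of one of the BB quotients

$$\frac{\|s_{k-1}\|^2}{\langle s_{k-1},\nabla f_k-\nabla f_{k-1}\rangle},\qquad\frac{\langle s_{k-1},\nabla f_k-\nabla f_{k-1}\rangle}{\|\nabla f_k-\nabla f_{k-1}\|^2}. \tag{4}$$

If the quotient is undefined, any value in this interval may be used.

For $k\ge1$, GSCG computes $d_k^s$ with $\tau_k^{\rm sbb}$. It takes the conjugate gradient direction $d_k=d_k^s+\beta_kd_{k-1}$, with a prescribed $\beta_k>0$, provided that

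$$\langle\nabla f_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1<0\qquad\text{and}\qquad\|d_k^s+\beta_kd_{k-1}\|\le\|d_k^s\|. \tag{5}$$

These are the tests `dCon` and `nCon` of [9]. Otherwise it takes $d_k=d_k^s$, computed with

$$\tau_k:=\tau_k^{\rm sbb}+\omega\gamma_k\tau_{k-1}, \tag{6}$$

where $\omega\in(0,1)$ and the numbers $\gamma_k\in(0,1]$ are prescribed.

**Lemma 2** *The two conditions in (5) never hold together.*

*Proof* Under the first condition, (3) gives

$$\langle d_k^s,d_{k-1}\rangle=-\tau_k^{\rm sbb}\langle\nabla f_k+v_k,d_{k-1}\rangle\ge-\tau_k^{\rm sbb}\big(\langle\nabla f_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1\big)>0.$$

Hence $\|d_k^s+\beta_kd_{k-1}\|>\|d_k^s\|$. □

### 4.2 Acceptance criterion

Let $0\le m(k)\le\min\{k,N-1\}$ and $0\le\eta_k\le\eta_{\max}\le1$. Define

$$F_{l(k)}:=\max_{0\le j\le m(k)}F_{k-j},\qquad R_k:=F_k+\eta_k(F_{l(k)}-F_k).$$

The choice $\eta_k\equiv1$ is the *max rule*. Given $\sigma,\varrho\in(0,1)$ and a first trial step $\bar\alpha\in(0,1]$, the step-size $\alpha_k$ is the first of $\bar\alpha,\varrho\bar\alpha,\varrho^2\bar\alpha,\dots$ for which

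$$F(x_k+\alpha_kd_k)\le R_k+\sigma\alpha_k\Delta_k. \tag{7}$$

### 4.3 Resulting algorithm

By Lemma 2, GSCG generates exactly the following iterates.

**Algorithm 1** (GSCG) Choose $x_0$ and $\tau_0>0$. For $k=0,1,2,\dots$:

1. If $k\ge1$, compute $\tau_k$ by (6).
2. Set $d_k:=d_k^s$ and find $\alpha_k$ by (7).
3. Set $x_{k+1}:=x_k+\alpha_kd_k$.

## 5 Convergence analysis

Throughout this section $\{x_k\}$ is generated by GSCG, and we assume the following.

(H1) The solution set $X^*$ is nonempty.

(H2) The function $f$ is convex and $\nabla f$ is Lipschitz with constant $L>0$.

Assumption (H1) is weaker than the boundedness of the level set required in [9]. Put $t_k:=\alpha_k\tau_k$. By Lemma 1(a),

$$q_k:=-\alpha_k\Delta_k=\frac{\|s_k\|^2}{t_k}+\alpha_k\pi_k. \tag{8}$$

We also set

$$M_k:=\max\{F_j:\max\{0,k-N+1\}\le j\le k\},\qquad E_k:=M_k-F^*,$$

and

$$\underline t:=\min\Big\{\bar\alpha\tau_0,\ \bar\alpha\tau_{\min},\ \frac{\varrho(1-\sigma)}L\Big\},\qquad\overline\tau:=\max\Big\{\tau_0,\frac{\tau_{\max}}{1-\omega}\Big\},\qquad\Lambda:=\frac{\overline\tau}{\underline t}. \tag{9}$$

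**Lemma 3** *The line search terminates, $\underline t\le t_k\le\tau_k\le\overline\tau$, $\alpha_k\ge1/\Lambda$ and $Lt_k\le\Lambda$. The sequence $\{M_k\}$ is nonincreasing.*

*Proof* Induction in (6) gives $\min\{\tau_0,\tau_{\min}\}\le\tau_k\le\overline\tau$. By Lemma 1(a) and (c),

$$F(x_k+\alpha d_k)\le F_k+\alpha\Delta_k(1-L\alpha\tau_k/2).$$

Since $R_k\ge F_k$, every trial step with $\alpha\tau_k\le2(1-\sigma)/L$ is accepted. Hence $t_k\ge\underline t$, and $\alpha_k=t_k/\tau_k\ge1/\Lambda$. From $L\underline t\le1$ we get $Lt_k\le\Lambda$. Finally, $F_{k+1}\le R_k\le M_k$ implies $M_{k+1}\le M_k$. □

Let $\underline\alpha>0$ be any lower bound for the step-sizes $\alpha_k$. The value $1/\Lambda$ is always admissible. Define

$$\vartheta:=\begin{cases}1/2&\text{if }\mu=0,\\ 1/\underline\alpha&\text{if }\mu>0,\end{cases}\qquad K_1:=\max\Big\{0,\ 1-\frac{\vartheta(1-\eta_{\max})}\sigma\Big\},\qquad K_2:=\frac\vartheta\sigma, \tag{10}$$

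and $K:=K_1+K_2\ge1$. Our exponent is

$$p:=\frac{K-1}{K+1}=\max\Big\{\frac{\vartheta\eta_{\max}}{\vartheta\eta_{\max}+2\sigma},\ \frac{\vartheta-\sigma}{\vartheta+\sigma}\Big\}\in[0,1). \tag{11}$$

For the max rule, $p=1/(1+4\sigma)$ if $\mu=0$, and $p=1/(1+2\sigma\underline\alpha)$ if $\mu>0$. We shall also use the constants

$$A:=\frac{9K\Lambda}\sigma,\qquad B:=12K\Lambda A.$$

They can be large, and we have not tried to optimize them.

In Lemmas 4–6 we fix an index $i$ and a number $M\ge M_i$. We call the concave function $\delta(u):=M-F(u)$ the *depth* of $u$, and write $\delta_k:=\delta(x_k)$. By Lemma 3, $\delta_k\ge0$ for $k\ge i$.

**Lemma 4** *For all $k\ge i$ and $u\in\mathbb R^n$, we have $\sigma q_k\le\delta_{k+1}$ and*

$$\tfrac12\|x_{k+1}-u\|^2\le\tfrac12\|x_k-u\|^2+t_k\big(K_1\delta_k+K_2\delta_{k+1}-\delta(u)\big). \tag{12}$$

*Proof* Since $R_k\le F_k+\eta_{\max}\delta_k$, the test (7) gives

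$$\sigma q_k\le\delta_{k+1}-(1-\eta_{\max})\delta_k\le\delta_{k+1}. \tag{13}$$

By Lemma 1(b), $\langle s_k,u-x_k\rangle\ge t_k(\delta(u)-\delta_k-\pi_k)$. Therefore

$$\tfrac12\|x_{k+1}-u\|^2\le\tfrac12\|x_k-u\|^2+t_k\Big(\delta_k-\delta(u)+\pi_k+\frac{\|s_k\|^2}{2t_k}\Big).$$

In both cases of (10), (8) gives $\pi_k+\|s_k\|^2/(2t_k)\le\vartheta q_k$. Now (12) follows from the first inequality in (13) and $\delta_k\ge0$. □

For $\lambda>0$, define

$$\Psi_\lambda(x):=\sup_u\big\{\lambda\delta(u)-\tfrac12\|x-u\|^2\big\}.$$

Thus $M-\Psi_\lambda/\lambda$ is the Moreau envelope of $F$. The supremum is finite, and $\Psi_\lambda(x)\ge\lambda\delta(x)$.

**Lemma 5** *If $0\le h<\lambda$, then $\Psi_{\lambda-h}(x)\ge(1-2h/\lambda)\Psi_\lambda(x)+h\delta(x)$.*

*Proof* Let $w:=1-h/\lambda$. Testing the supremum at $(1-w)x+wu$ and using concavity, we get

$$\Psi_{w\lambda}(x)\ge w^2\big(\lambda\delta(u)-\tfrac12\|x-u\|^2\big)+w(1-w)\lambda\delta(x).$$

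Taking the supremum over $u$ gives

$$\Psi_{\lambda-h}(x)\ge w^2\Psi_\lambda(x)+h\delta(x)-\frac{h^2}{\lambda^2}\,\lambda\delta(x).$$

It remains to use $\lambda\delta(x)\le\Psi_\lambda(x)$ and $w^2-h^2/\lambda^2=1-2h/\lambda$. □

The next lemma is the main step. Once the objective has dropped below a reference level, it can approach that level again only at a polynomial rate.

**Lemma 6** *For every $l>i$,*

$$M-F_i\le A\,(l-i)^p\,(M-F_l). \tag{14}$$

*Proof* Let $\lambda_*:=2K\overline\tau$. Define $\lambda_{l-1}:=2\lambda_*$ and $\lambda_k:=\lambda_{k+1}+(K+1)t_k$ for $i\le k<l-1$. We claim that

$$\frac{\Psi_{\lambda_k}(x_k)}{(\lambda_k-\lambda_*)^{1+p}}\quad\text{is nondecreasing for } i\le k\le l-1. \tag{15}$$

Fix $k$ with $i\le k<l-1$. Put $\lambda':=\lambda_k-K_1t_k$ and $\lambda'':=\lambda'-t_k$, so that $\lambda_{k+1}=\lambda''-K_2t_k$. Lemma 5, inequality (12) and Lemma 5 again give, in this order,

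$$\begin{aligned}
\Psi_{\lambda'}(x_k)&\ge(1-2K_1t_k/\lambda_k)\,\Psi_{\lambda_k}(x_k)+K_1t_k\delta_k,\\
\Psi_{\lambda''}(x_{k+1})&\ge\Psi_{\lambda'}(x_k)-K_1t_k\delta_k-K_2t_k\delta_{k+1},\\
\Psi_{\lambda_{k+1}}(x_{k+1})&\ge(1-2K_2t_k/\lambda'')\,\Psi_{\lambda''}(x_{k+1})+K_2t_k\delta_{k+1}.
\end{aligned}$$

Both factors in parentheses lie in $[1/2,1]$. Since $\delta_{k+1}\ge0$ and $\Psi_{\lambda_k}(x_k)\ge0$, we obtain

$$\Psi_{\lambda_{k+1}}(x_{k+1})\ge\Big(1-\frac{2K_1t_k}{\lambda_k}\Big)\Big(1-\frac{2K_2t_k}{\lambda''}\Big)\Psi_{\lambda_k}(x_k)\ge\Big(1-\frac{2Kt_k}{\lambda_{k+1}}\Big)\Psi_{\lambda_k}(x_k).$$

We have $(1+p)(K+1)=2K$ and $2Kt_k\le\lambda_*$. Bernoulli's inequality therefore gives

$$\Big(\frac{\lambda_k-\lambda_*}{\lambda_{k+1}-\lambda_*}\Big)^{1+p}\ge1+\frac{2Kt_k}{\lambda_{k+1}-\lambda_*}\ge\Big(1-\frac{2Kt_k}{\lambda_{k+1}}\Big)^{-1}.$$

This proves (15).

Let $j:=l-1$. Since $K+1\le2K$, we have $\lambda_i-\lambda_*\le(l-i)\lambda_*$. Hence (15) yields

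$$\delta_i\le\frac{\Psi_{\lambda_i}(x_i)}{\lambda_i-\lambda_*}\le(l-i)^p\,\frac{\Psi_{2\lambda_*}(x_j)}{\lambda_*}. \tag{16}$$

By Lemma 1(b), $\delta(u)\le\delta_j+\pi_j+\|s_j\|\,\|u-x_j\|/t_j$. Maximizing over $u$ in the definition of $\Psi$, and using (8) and Lemma 3, we find

$$\frac{\Psi_{2\lambda_*}(x_j)}{\lambda_*}\le2\delta_j+2\pi_j+2\lambda_*\frac{\|s_j\|^2}{t_j^2}\le2\delta_j+(2+4K)\Lambda q_j.$$

Lemma 1(c) gives $\delta_j\le\delta_l+\frac L2\|s_j\|^2\le\delta_l+\frac\Lambda2q_j$, and Lemma 4 gives $q_j\le\delta_l/\sigma$. So the right-hand side is at most $\big(2+(3+4K)\Lambda/\sigma\big)\delta_l\le A\delta_l$. With (16), this proves (14). □

We record a consequence for blocks of $N$ iterations. For any $k$, there is an index $l\in[k+N+1,k+2N]$ with $F_l=M_{k+2N}$. Lemma 6 with $M=M_k$ gives

$$M_k-F_j\le2AN^p(M_k-M_{k+2N})\qquad(k\le j\le k+N).$$

Inserting this in (12), we get for $x^*\in X^*$ and $k\le j<k+N$

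$$\tfrac12\|x_{j+1}-x^*\|^2\le\tfrac12\|x_j-x^*\|^2-\underline t\,E_k+2KA\overline\tau N^p(M_k-M_{k+2N}). \tag{17}$$

For $\kappa\ge0$, define

$$T(\kappa):=\kappa+BN\min\{N,1+\kappa\}^p.$$

**Lemma 7** *Let $E>0$. Suppose that $E_k\le E$ and that $\operatorname{dist}(x_j,X^*)^2\le\kappa\,\underline t\,E$ for all $j\ge k$. Then $E_{k'}\le E/2$ for some index $k'\in[k,k+T(\kappa)]$.*

*Proof* Write $k_b:=k+bN$ and $Q_b:=M_{k_b}-M_{k_{b+2}}$. Suppose that $m\ge1$ is an integer with $E_{k_{m+1}}>E/2$. Then

$$\sum_{b=0}^{m-1}Q_b\le2(E_k-E_{k_{m+1}})<E. \tag{18}$$

We derive a bound $m\le\overline m$. The index $k':=k+(\lfloor\overline m\rfloor+2)N$ then satisfies $E_{k'}\le E/2$. There are two cases.

(i) $2\kappa>N$. Let $x^*$ be the solution nearest to $x_k$. Summing (17) over the $m$ blocks and using (18), we get

$$\tfrac12mN\underline tE\le\tfrac12\kappa\underline tE+2KA\overline\tau N^{1+p}E.$$

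We may thus take $\overline mN=\kappa+4K\Lambda AN^{1+p}$. Since $N\le2\min\{N,1+\kappa\}$, it follows that $(\overline m+2)N\le T(\kappa)$.

(ii) $2\kappa\le N$. Let $J:=\lfloor2\kappa\rfloor+1$, so that $J\le N+1$ and $J\le2\min\{N,1+\kappa\}$. Fix $b<m$, put $M:=M_{k_b}$, and choose $l\in[k_b+N+1,k_b+2N]$ with $M-F_l=Q_b$. Since $l-J\ge k_b$, Lemma 6 gives $\delta_j\le AJ^pQ_b$ for $l-J\le j\le l$.

Suppose that $KAJ^pQ_b\le E/4$, and let $x^*$ be the solution nearest to $x_{l-J}$. By (12), each of the $J$ steps from $x_{l-J}$ to $x_l$ reduces $\frac12\|x_j-x^*\|^2$ by at least $\underline tE/4$. This forces $J\le2\kappa$, which is false.

Hence $Q_b>E/(4KAJ^p)$ for every $b<m$. By (18) we may take $\overline m=4KAJ^p$, and again $(\overline m+2)N\le T(\kappa)$. □

### 5.1 Convergence rate for convex case

We first bound the iterates. This replaces the level set assumption of [9].

**Theorem 1** *Suppose that (H1) and (H2) hold. Then $D:=\sup_k\operatorname{dist}(x_k,X^*)$ satisfies*

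$$D^2\le\operatorname{dist}(x_0,X^*)^2+B\,\underline t\,N^{1+p}(F_0-F^*).$$

*Moreover, $\{x_k\}$ converges to a solution of (1), and $F_k-F^*=o(1/k)$.*

*Proof* Apply (17) on the blocks starting at $0,N,2N,\dots$. Summed over all iterations, its last terms amount to at most $4KA\overline\tau N^{1+p}E_0$. This gives the bound on $D$. It also shows that $\|x_k-x^*\|$ converges for each $x^*\in X^*$, and that $\sum_kE_k<\infty$.

Since $\{E_k\}$ is nonincreasing, $kE_k\to0$. The bounded sequence $\{x_k\}$ therefore has an accumulation point in $X^*$. Taking this point as $x^*$ shows that the whole sequence converges. □

If the level set $\{x:F(x)\le F_0\}$ is bounded, as in [9], then $D$ is also at most its diameter, which does not depend on $N$.

**Theorem 2** *Suppose that (H1) and (H2) hold, let $p$ be given by (11), and let $0<\varepsilon<F_0-F^*$. Then $F_k-F^*\le\varepsilon$ for every*

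$$k\ge\frac{2D^2}{\underline t\,\varepsilon}+BN\min\Big\{N,\ 1+\frac{D^2}{\underline t\,\varepsilon}\Big\}^p\Big\lceil\log_2\frac{F_0-F^*}\varepsilon\Big\rceil. \tag{19}$$

*In particular, for all $k\ge1$,*

$$F_k-F^*\le\max\Big\{\frac{4D^2}{\underline t\,k},\ \ 2^{\,1-k/(2BN^{1+p})}(F_0-F^*)\Big\}. \tag{20}$$

*Proof* Apply Lemma 7 successively with $E=2^{-i}E_0$ and $\kappa=\kappa_i:=2^iD^2/(\underline tE_0)$, for $0\le i<\lceil\log_2(E_0/\varepsilon)\rceil$. Each of these values of $E$ exceeds $\varepsilon$. Hence $\kappa_i\le D^2/(\underline t\varepsilon)$ and $\sum_i\kappa_i\le2D^2/(\underline t\varepsilon)$. Adding the numbers $T(\kappa_i)$ gives (19).

For (20), we may assume $E_0>0$. Let $\varepsilon$ be its right-hand side. If $\varepsilon\ge E_0$, there is nothing to prove. Otherwise each of the two terms in (19) is at most $k/2$. □

The coefficient $4/\underline t$ in (20) involves neither $N$ nor $\tau_{\max}$, and it stays bounded as $\sigma\to0$.

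### 5.2 Convergence rate for strongly convex case

We only need the quadratic growth condition

$$F(x)-F^*\ge\xi\operatorname{dist}(x,X^*)^2\qquad\text{whenever }F(x)\le F_0, \tag{21}$$

with $\xi>0$. It follows from strong convexity and from condition (52) of [9]. It also holds for problem (2) with $\mu>0$, whatever the rank of $\mathsf A$ [5].

**Theorem 3** *Suppose that (H1), (H2) and (21) hold, and let $\kappa:=1/(\xi\underline t)$. Then, for all $k\ge0$,*

$$F_k-F^*\le2^{-\lfloor k/T\rfloor}(F_0-F^*),\qquad T=\kappa+BN\min\{N,1+\kappa\}^p.$$

*Proof* We may assume $E_0>0$. If $E_k\le E$, then (21) gives $\operatorname{dist}(x_j,X^*)^2\le E/\xi=\kappa\underline tE$ for all $j\ge k$. So Lemma 7 applies with the same $\kappa$ to $E=E_0,E_0/2,E_0/4,\dots$. □

**Remark 1** The proof of Lemma 7 uses no step after the index $k'$. Hence the estimates of $F_k$ in Theorems 2 and 3 need $\alpha_j\ge\underline\alpha$ only for $j<k$. Also, formula (6) enters only through the bounds on $\tau_k$. Theorems 1–3 therefore hold for every rule that selects $\tau_k\in[\min\{\tau_0,\tau_{\min}\},\overline\tau]$.

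## 6 Worst-case examples

We construct runs in which the objective repeatedly drops and then climbs back almost to its previous maximum.

### 6.1 A climbing path

In the following path, each coordinate is lifted once and then falls at constant speed. The function $U$ will play the role of the depth.

**Lemma 8** *Let $a,\varepsilon\in(0,1)$ and $H:=(1+a)/(1-a)$. There are an integer $J\ge1$ and constants $u_*,C>0$, depending only on $a$ and $\varepsilon$, with the following property. For every integer $\nu\ge1$, there are maps $y:\mathbb Z\to\mathbb R^\nu$ and $U:\mathbb Z\to(0,\infty)$ and a number $V\ge\nu^a$ such that, for all $r,r'\in\mathbb Z$:*

*(a) $U(0)=u_*$ and $U(r)\le V$. If $r\le-\nu-J$ or $r\ge H\nu$, then $y(r)=0$ and $U(r)=V$.*

*(b) $\langle y(r+1)-y(r),\,y(r')-y(r)\rangle\ge U(r')-HU(r)$.*

*(c) $\|y(r+1)-y(r)\|^2\le\varepsilon U(r)$ and $|U(r+1)-U(r)|\le\varepsilon U(r)$.*

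*(d) $\|y(r)-y(r')\|^2\le C\nu\,(U(r)+U(r'))$.*

*Proof* Set

$$J:=\Big\lceil\frac{2(H-1)}\varepsilon\Big\rceil,\qquad u':=\max\Big\{\frac{2J+1}{H-1},\frac3\varepsilon\Big\},\qquad u_*:=u'+2J+3.$$

For $b=1,\dots,\nu$, let $v_b:=\sqrt{a(1-a)}\,b^{a/2-1}$ and $h_b:=(H+1)bv_b$. Then

$$h_b^2=2(H-1)b^a,\qquad v_bh_b=2ab^{a-1}\le2,\qquad\|v\|^2\le a(2-a)\le1.$$

Define

$$y_b(r):=\begin{cases}0&\text{if }r\le-b-J,\\ h_b(r+b+J)/J&\text{if }-b-J\le r\le-b,\\ v_b\max\{Hb-r,0\}&\text{if }r\ge-b,\end{cases}$$

and put $U(r):=u_*+\langle v,y(0)-y(r)\rangle$ and $V:=u_*+\langle v,y(0)\rangle$.

Write $\bar r:=\min\{|r|,\nu\}$. Call coordinate $b$ *rising* at $r$ if $-b-J\le r<-b$. At most $J$ coordinates are rising. They occur only for $r<0$ and satisfy $b\le\bar r$. Every other coordinate changes by at most $v_b$ between $r$ and $r+1$.

(a) Let $r<0$. A coordinate $b<|r|$ contributes $v_by_b(0)=a(1+a)b^{a-1}$ to $U(r)-u_*$, less at most $2$ if it is rising. A coordinate $b\ge|r|$ contributes $-|r|v_b^2$. Comparing the sums with integrals, we obtain

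$$U(r)-u_*\ge(1+a)(\bar r^a-1)-2J-a\bar r^a-1\ge\bar r^a-2J-3.$$

For $r\ge0$, we have

$$U(r)-u_*=\sum_bv_b^2\min\{r,Hb\}\ge\sum_{b\le\bar r}bv_b^2\ge a(1-a)\bar r^a.$$

Thus

$$U(r)\ge u'+\bar r^a\quad(r<0),\qquad U(r)\ge u'+a(1-a)\bar r^a\quad(r\ge0). \tag{22}$$

In particular, $U>0$ and $V=U(-\nu-J)\ge\nu^a$. The other assertions follow from the definitions and $y\ge0$.

(b) The vector $w:=y(r+1)-y(r)+v$ is nonnegative, and the left-hand side of (b) equals

$$U(r')-U(r)+\langle w,y(r')\rangle-\langle w,y(r)\rangle.$$

It suffices to show that $\langle w,y(r)\rangle\le(H-1)U(r)$.

A rising coordinate contributes $(h_b/J+v_b)h_bj/J$ to $\langle w,y(r)\rangle$, where $j=r+b+J\in\{0,\dots,J-1\}$. Different coordinates have different $j$, so these contributions add up to at most $(H-1)\bar r^a+2J$. For any other coordinate, either $y_b(r)=0$ or $w_b=\max\{v_b-y_b(r),0\}$. These coordinates contribute at most $\|v\|^2\le1$ in total. The claim now follows from (22) and the choice of $u'$.

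(c) The rising coordinates contribute at most $2(H-1)\bar r^a/J\le\varepsilon\bar r^a$ to $\|y(r+1)-y(r)\|^2$, and the others at most $1$. Similarly, $|U(r+1)-U(r)|\le J\cdot(2/J)+1=3$. Both assertions follow from (22).

(d) Let $r\ne0$. We have $|y_b(r)-y_b(0)|\le h_b$ for $b\le\bar r$, and $|y_b(r)-y_b(0)|\le v_b\bar r$ for $b>\bar r$. With (22), this gives

$$\|y(r)-y(0)\|^2\le\big(2(H-1)+a\big)\bar r^{1+a}\le\frac{2H}{a(1-a)}\,\nu\,U(r).$$

The triangle inequality completes the proof. □

### 6.2 Lower bound for GSCG

**Theorem 4** *Let $\sigma\in(0,1)$, $\eta,\bar\alpha\in(0,1]$ and $\mu\ge0$. Put $\vartheta:=1/2$ if $\mu=0$, and $\vartheta:=1/\bar\alpha$ if $\mu>0$. Let*

$$0<a<\frac{\vartheta\eta}{\vartheta\eta+2\sigma}.$$

*There are positive constants $L,\omega_0,\nu_0,c_0,C_0$, depending only on $\sigma,\eta,\vartheta$ and $a$, with the following property.*

*Consider GSCG with $\tau_0=\tau_{\min}=1/\bar\alpha$, any $\tau_{\max}\ge\tau_{\min}$, $\omega\le\omega_0$, $m(k)=\min\{k,N-1\}$, any weights $\eta_k\in[\eta,1]$, and either quotient in (4). Let $\nu\ge\nu_0$, $N\ge C_0\nu$ and $\bar k\ge1$ be integers. Then there are a dimension $n$, a nonoptimal point $x_0$, and a $(c_0/\nu)$-strongly convex $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient, such that $\alpha_k=\bar\alpha$ for $k<\bar k$ and*

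$$F_k-F^*\ge c_0\exp\Big(-\frac{C_0\,k}{N\nu^a}\Big)(F_0-F^*)\qquad(0\le k\le\bar k). \tag{23}$$

*Proof* Let $H:=(1+a)/(1-a)$. The condition on $a$ says that $\sigma(H-1)/\vartheta<\eta$. We can therefore fix $\varepsilon\in(0,1/3)$ so small that $z:=(H-1+4\varepsilon)/(1-\varepsilon)$ satisfies

$$\varepsilon+\sigma\Big(\frac z\vartheta+(3z+1)\varepsilon\Big)\le(1-3\varepsilon)\eta,\qquad(6z+4)\varepsilon\le(1-\varepsilon)z. \tag{24}$$

Take $y,U,V,J,u_*$ from Lemma 8, and put $\omega_0:=\varepsilon$. Choose $\nu_0$ and $C_0$ so large that

$$\theta:=1-u_*/V\ge1-\varepsilon,\qquad P:=\lfloor N/2\rfloor\ge(H+1)\nu+J+1.$$

Define $t_0:=1$ and $t_k:=1+\omega\gamma_kt_{k-1}$. Then $1-\varepsilon\le1/t_k\le1$.

*Step 1: the trajectory.* Write each $k\in\{0,\dots,\bar k+1\}$ as $k=c_kP+(r_k+\nu+J)$ with $0\le r_k+\nu+J<P$. We call $c_k$ the *cycle* of $k$. Set

$$\theta_k:=\theta^{c_k},\qquad u_k:=\theta_kU(r_k),\qquad\Phi_k:=(1-2\varepsilon)\theta_kV-(1-3\varepsilon)u_k.$$

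At both ends of each cycle, $y=0$ and $U=V$. Lemma 8(a) and (c) therefore give

$$|u_{k+1}-u_k|\le\varepsilon u_k,\qquad\Phi_{k+1}-\Phi_k\le\varepsilon u_k,\qquad\varepsilon\theta_kV\le\Phi_k\le\theta_kV. \tag{25}$$

We use one copy of $\mathbb R^\nu$ for each cycle and one further block $I_k$ of coordinates for each $k$. All these sets of coordinates are disjoint. Let $e_k:=\mathbf 1_{I_k}/\sqrt{|I_k|}$ and $\chi_k:=2\mu\sqrt{|I_k|}$. The block sizes and the amplitudes $\zeta_k>0$ are chosen as follows.

(i) If $\mu=0$, take $|I_k|=1$ and $\zeta_k^2:=zu_k$.

(ii) If $\mu>0$, note that replacing $f(x)$ by $\lambda^2f(x/\lambda)$, $\mu$ by $\lambda\mu$ and $x_0$ by $\lambda x_0$ multiplies all iterates by $\lambda$. It changes neither the curvature bounds nor the relative errors. We may thus assume that $4\mu^2\le zu_k/\varepsilon$ for all $k\le\bar k+1$. Take $|I_k|:=\lceil zu_k/(4\varepsilon\mu^2)\rceil$ and $\zeta_k:=zu_k/\chi_k$. Then $\chi_k^2\le2zu_k/\varepsilon$ and $\zeta_k^2\le\varepsilon zu_k$.

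In both cases,

$$\zeta_k^2/t_k+\chi_k\zeta_k\ge(1-\varepsilon)zu_k=(H-1+4\varepsilon)u_k. \tag{26}$$

Placing $y(r_k)$ in the copy of $\mathbb R^\nu$ that belongs to cycle $c_k$, define

$$\tilde x_k:=\sqrt{\theta_k}\,y(r_k)+\zeta_ke_k,\qquad\tilde s_k:=\tilde x_{k+1}-\tilde x_k,\qquad g_k:=-\tilde s_k/t_k+\chi_ke_k.$$

For every $k\le\bar k$, including the last index of a cycle,

$$\tilde s_k=\sqrt{\theta_k}\big(y(r_k+1)-y(r_k)\big)+\zeta_{k+1}e_{k+1}-\zeta_ke_k.$$

Hence $\|\tilde s_k\|^2\le\varepsilon u_k+\zeta_k^2+\zeta_{k+1}^2$. In both cases (i) and (ii), this gives

$$\|\tilde s_k\|^2\le(3z+1)u_k,\qquad\tilde q_k:=\frac{\|\tilde s_k\|^2}{t_k}+\bar\alpha\chi_k\zeta_k\le\Big(\frac z\vartheta+(3z+1)\varepsilon\Big)u_k. \tag{27}$$

From (24), (25) and (27), we get

$$\Phi_{k+1}-\Phi_k+\sigma\tilde q_k\le\eta(1-3\varepsilon)u_k. \tag{28}$$

*Step 2: interpolation.* Add an index $\circ$, in a cycle of its own, with $\tilde x_\circ=g_\circ=0$ and $\Phi_\circ=\theta_\circ=0$. For distinct $i,j\in\{0,\dots,\bar k,\circ\}$, let $Z_{ij}:=u_i+u_j$ if $i$ and $j$ are in the same cycle, and $Z_{ij}:=(\theta_i+\theta_j)V$ otherwise. We claim that

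$$W_{ij}:=\Phi_i-\Phi_j-\langle g_j,\tilde x_i-\tilde x_j\rangle\ge\varepsilon Z_{ij}. \tag{29}$$

For $j=\circ$, this follows from (25). For $j\ne\circ$, the blocks $I_k$ contribute at least $\zeta_j^2/t_j+\chi_j\zeta_j$ to $-\langle g_j,\tilde x_i-\tilde x_j\rangle$. If $i$ and $j$ are in the same cycle, Lemma 8(b) and (26) give

$$W_{ij}\ge(1-3\varepsilon)(u_j-u_i)+(1-\varepsilon)u_i-Hu_j+(H-1+4\varepsilon)u_j=2\varepsilon u_i+\varepsilon u_j.$$

Otherwise $\tilde x_i$ vanishes on the copy of cycle $c_j$. Lemma 8(b) with $r'=-\nu-J$ then gives

$$W_{ij}\ge\Phi_i-\Phi_j+(1-\varepsilon)\theta_jV-Hu_j+(H-1+4\varepsilon)u_j=\Phi_i+\varepsilon\theta_jV+\varepsilon u_j.$$

Together with (25), this proves (29).

By (27), the bounds on $\chi_k$ and $\zeta_k$, and Lemma 8(d), there is $C_1\ge1$, depending only on $a$ and $\varepsilon$, such that

$$\|g_i-g_j\|^2\le C_1Z_{ij},\qquad\|\tilde x_i-\tilde x_j\|^2\le C_1\nu Z_{ij}.$$

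For different cycles we have used $\|y(r)\|^2\le2C\nu V$, which is Lemma 8(d) with $r'=-\nu-J$.

Put $m_0:=\varepsilon/(2C_1\nu)$ and $L_0:=2C_1/\varepsilon$. Since $2m_0\le L_0$,

$$\frac{m_0}2\|\tilde x_i-\tilde x_j\|^2+\frac{\|g_i-g_j-m_0(\tilde x_i-\tilde x_j)\|^2}{2L_0}\le m_0\|\tilde x_i-\tilde x_j\|^2+\frac{\|g_i-g_j\|^2}{L_0}\le W_{ij}.$$

This is the hypothesis of Proposition 1 for the triples $(\tilde x_i,\ g_i-m_0\tilde x_i,\ \Phi_i-\frac{m_0}2\|\tilde x_i\|^2)$. Adding $\frac{m_0}2\|\cdot\|^2$ to the interpolant, we obtain an $m_0$-strongly convex function $\Phi$ with $(L_0+1)$-Lipschitz gradient. It satisfies $\Phi(\tilde x_k)=\Phi_k$, $\nabla\Phi(\tilde x_k)=g_k$ and $\min\Phi=\Phi(0)=0$.

*Step 3: the objective.* One more coordinate provides a high initial value. Let $\varepsilon_1:=(1-\sigma)/2$, $w_0:=\sqrt{V/\varepsilon_1}$, and $w_k:=0$ for $k\ge1$. Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(0)=0$ and

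$$\varphi'(w):=\varepsilon_1w+(1-\varepsilon_1)\max\{-w_0,\min\{w/\varepsilon_1,w_0\}\}.$$

This function is $\varepsilon_1$-strongly convex with a $(1/\varepsilon_1)$-Lipschitz derivative. Moreover,

$$w_{k+1}=w_k-t_k\varphi'(w_k),\qquad\sigma w_0^2+V=(1-\varepsilon_1)w_0^2\le\varphi(w_0)\le w_0^2. \tag{30}$$

Let $\widehat\Phi(\tilde x,w):=\Phi(\tilde x)+\varphi(w)$. Let $x^*$ vanish on the blocks $I_k$, and put $x_k:=x^*+(\tilde x_k,w_k)$. Choose the remaining coordinates of $x^*$ so large that the corresponding coordinates of $x^*$, $x_k$ and $x_k+s_k/\bar\alpha$ are positive for all $k\le\bar k$. Define

$$f(x):=\widehat\Phi(x-x^*)-\mu\langle\mathbf 1,x\rangle.$$

Then $f$ has the required curvature bounds. Also, $F(x)\ge\widehat\Phi(x-x^*)$, with equality for $x\ge0$. Hence $F^*=0$, $F_0=\Phi_0+\varphi(w_0)$, and $F_k=\Phi_k$ for $1\le k\le\bar k$.

*Step 4: GSCG generates these points.* We show by induction on $k<\bar k$ that $\tau_k=t_k/\bar\alpha$, $d_k=s_k/\bar\alpha$ and $\alpha_k=\bar\alpha$.

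First consider $\tau_k$. The claim is clear for $k=0$. For $k\ge1$, we have $u_{k-1}\le2u_k$, and so $\langle\tilde s_{k-1},\tilde s_k\rangle\le-\zeta_k^2+2\varepsilon u_k$. By (26), (27) and (24),

$$\begin{aligned}
\langle\tilde s_{k-1},g_k-g_{k-1}\rangle&=\frac{\|\tilde s_{k-1}\|^2}{t_{k-1}}-\frac{\langle\tilde s_{k-1},\tilde s_k\rangle}{t_k}+\chi_k\zeta_k+\chi_{k-1}\zeta_{k-1}\\
&\ge\|\tilde s_{k-1}\|^2+\big((1-\varepsilon)z-(6z+4)\varepsilon\big)u_k\ \ge\ \|\tilde s_{k-1}\|^2.
\end{aligned}$$

The last coordinate adds $w_0^2$ to both sides if $k=1$, and nothing otherwise. So the first quotient in (4) lies in $(0,1]$. By the Cauchy–Schwarz inequality, so does the second. Hence $\tau_k^{\rm sbb}=\tau_{\min}$, and (6) gives $\tau_k=t_k/\bar\alpha$.

Next consider the direction. For $d:=s_k/\bar\alpha$, we have

$$-d/\tau_k-\nabla f_k=\mu\mathbf 1-2\mu\mathbf 1_{I_k}.$$

The point $x_k+d$ equals $(1-1/\bar\alpha)\zeta_ke_k\le0$ on $I_k$ and is nonnegative elsewhere. Thus (3) holds, and $d_k^s=d$. In addition, $\pi_k=2\mu\langle\mathbf 1_{I_k},x_k\rangle=\chi_k\zeta_k$. Lemma 1(a) gives $-\bar\alpha\Delta_k=\tilde q_k+w_k^2$.

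Finally, we check that the first trial step is accepted. For $k=0$, (28) and (30) give

$$F_1-\sigma\bar\alpha\Delta_0\le\Phi_0+V+\sigma w_0^2\le F_0=R_0.$$

Let $k\ge1$. If $c_k=0$, the memory contains $F_0\ge V$. If $c_k\ge1$, then $2P\le N$ shows that it contains the index of the previous cycle with $r=0$. The value at that index is at least

$$(1-2\varepsilon)\theta^{c_k-1}(V-u_*)=(1-2\varepsilon)\theta_kV.$$

In both cases, $F_{l(k)}-F_k\ge(1-3\varepsilon)u_k$. Therefore $R_k\ge F_k+\eta(1-3\varepsilon)u_k$, and (28) gives (7) with $\alpha_k=\bar\alpha$.

*Step 5: the rate.* We have $\theta\ge\exp(-2u_*/V)$, $V\ge\nu^a$ and $P\ge N/3$. By (25) and (30),

$$F_k-F^*\ge\varepsilon V\exp\Big(-\frac{6u_*k}{N\nu^a}\Big),\qquad0<F_0-F^*\le\Big(1+\frac1{\varepsilon_1}\Big)V.$$

This proves (23), after decreasing $c_0$ and increasing $C_0$ if necessary. □

**Corollary 1** *Let $\eta_k\equiv\eta_{\max}=\eta\in(0,1]$ and $\eta\ge1-\sigma/\vartheta$, which includes the max rule. Then $p=\vartheta\eta/(\vartheta\eta+2\sigma)$. In Theorems 2 and 3, with $\underline\alpha$ understood as in Remark 1, $p$ cannot be replaced by a smaller number depending only on $\sigma$, $\eta$ and $\vartheta$. This remains true if the iteration bounds are multiplied by a constant depending on $L$ and on all parameters of the method other than $N$.*

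*Proof* The formula for $p$ follows from (10) and (11). Let $0\le p'<a<p$. Apply Theorem 4 with $\bar\alpha=\underline\alpha$, $\nu=\lfloor N/C_0\rfloor$ and $\bar k=N^2$, and let $N\to\infty$.

The examples satisfy (21) with $\kappa=\mathcal O(N)$, and $D^2\le\kappa\underline t(F_0-F^*)$. Either theorem with exponent $p'$ would give the accuracy $\frac{c_0}2(F_0-F^*)$ within $\mathcal O(N^{1+p'})$ iterations. By (23), the number of iterations needed is at least a constant multiple of $N^{1+a}$. This is a contradiction. □

**Remark 2** Taking $\nu$ proportional to $\min\{N,\kappa\}$ in Theorem 4 shows that a term of order $N\min\{N,\kappa\}^a$ is needed whenever both $N$ and $\kappa$ are large.

The term $\kappa$ is needed as well. Take $n=1$, $f(x)=\xi(x-1)^2-\mu x$ and $x_0=2$, with $2\xi\overline\tau\le1$. Then $x_{k+1}-1=(1-2\xi t_k)(x_k-1)$, so $F_k-F^*\ge(1-2\Lambda/\kappa)^{2k}(F_0-F^*)$.

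## 7 Conclusion

For solvable convex problems with a Lipschitz gradient, the memory of GSCG adds at most a term of order $N^{1+p}$ to the cost of halving the error, with an explicit $p<1$. It does not multiply the leading term, as it does in the earlier bounds. For the max rule, the best exponent valid for all Lipschitz constants and step-size parameters is $1/(1+4\sigma)$ without the regularizer. With the regularizer and step-sizes at least $\underline\alpha$, it is $1/(1+2\sigma\underline\alpha)$.

Three questions remain open:

- For $\eta<1-\sigma/\vartheta$, we only locate the best exponent between $\vartheta\eta/(\vartheta\eta+2\sigma)$ and $(\vartheta-\sigma)/(\vartheta+\sigma)$.
- In our examples the lower safeguard is active, and $L$ grows as $a$ approaches its limit. A smaller exponent may hold for a fixed value of $L\overline\tau$, or for inactive safeguards.
- The examples are not least-squares problems, and their dimension grows with the number of iterations. They do not decide whether the exponent is sharp for problem (2) or in a fixed dimension.

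## References

1. Amini, K., Ahookhosh, M., Nosratipour, H.: An inexact line search approach using modified nonmonotone strategy for unconstrained optimization. Numer. Algorithms **66**, 49–78 (2014)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
4. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
5. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507 (2017)
6. Cartis, C., Sampaio, Ph.R., Toint, Ph.L.: Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization **64**, 1349–1361 (2015)
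7. Dai, Y.-H.: On the nonmonotone line search. J. Optim. Theory Appl. **112**, 315–330 (2002)
8. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
9. Esmaeili, H., Shabani, S., Kimiaei, M.: A new generalized shrinkage conjugate gradient method for sparse recovery. Calcolo **56**, 1 (2019)
10. Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. Numer. Algorithms **87**, 779–796 (2021)
11. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
12. Hager, W.W., Phan, D.T., Zhang, H.: Gradient-based methods for sparse recovery. SIAM J. Imaging Sci. **4**, 146–165 (2011)
13. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: Proceedings of the Conference on Learning Theory (2019)
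14. Huang, Y., Liu, H.: A Barzilai–Borwein type method for minimizing composite functions. Numer. Algorithms **69**, 819–838 (2015)
15. Kanzow, C., Mehlitz, P.: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. **195**, 624–646 (2022)
16. Liu, P., Mordukhovich, B., Shen, H.: Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320 (2026)
17. Qian, Y., Tao, T., Pan, S., Qi, H.: GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385 (2025)
18. Raydan, M.: The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. SIAM J. Optim. **7**, 26–33 (1997)
19. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
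20. Wright, S.J., Nowak, R.D., Figueiredo, M.A.T.: Sparse reconstruction by separable approximation. IEEE Trans. Signal Process. **57**, 2479–2493 (2009)
21. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)
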